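# Breakpoint steps in Newton's method for linear inequality systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Newton's method for the least squares solution of $n$ linear inequalities in $m$ unknowns when the steps may be arbitrarily short. If no step passes the minimum along its direction, the active set changes only finitely often. If each step also reaches the first breakpoint or the Newton point, the method is finite. Stopping at the nearer of these two points requires no line search and at most $4(n+1)^{m(m+1)}$ iterations. No rank or nondegeneracy assumption is made. For steps between this one and the exact step there is no uniform bound, even on one fixed system. The algorithm of Pınar (1998) is shown to cycle as published, and to be finite once its breakpoint step is capped at one.

*Keywords:* Linear inequalities; Newton's method; Step length; Jamming; Finiteness

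## 1. Introduction and background

Let $A$ be a real $m\times n$ matrix with columns $a_1,\dots,a_n$, and let $c\in\mathbb R^n$. A least squares solution of the system

$$A^{\mathrm T}y\le c \tag{1}$$

is a minimizer of the convex, differentiable, piecewise-quadratic function

$$F(y)=\tfrac12\|(A^{\mathrm T}y-c)^+\|^2. \tag{2}$$

Here $\|\cdot\|$ is the Euclidean norm, and $t^+=\max\{t,0\}$ is applied componentwise. Newton's method fits the violated and binding inequalities by least squares and moves towards the fitted point, called the Newton point. On the way it meets breakpoints, where an inequality becomes binding. We ask how far the method has to move. In particular, is it enough to stop at the first breakpoint, however close it is?

Most finiteness results rely on a line search. Han (1980) used least norm directions with exact line search, and Bramley and Winnicka (1996) admitted directions computed by a pivoted QR factorization. Li and Swetits (1993) and Mangasarian (2002) treated strongly convex piecewise-quadratic functions. In these methods the line search provides enough decrease to drive the iterates to the solution set.

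A second group of methods goes back to Katznelson (1965). They stop at every breakpoint and continue with the Hessian of the piece about to be entered. The gradient then moves along a straight segment, which prevents a return to an earlier piece. Corners and singular pieces need special treatment; see Fujisawa and Kuh (1972) and Chien and Kuh (1976). For complementarity problems, Harker and Pang (1990) step slightly beyond the first breakpoint.

The algorithm of Pınar (1998), adapted from Madsen and Nielsen (1990), belongs to neither group. When the Hessian is singular it stops at the first breakpoint, and it counts every binding inequality as active even if the next step leaves it. No decision is needed at a corner. However, the Hessian may belong to the wrong piece, so the gradient need not follow a segment, and the step may be tiny. One must therefore exclude jamming, the accumulation of infinitely many short steps at a nonoptimal point, which Wolfe (1972) exhibited for constrained gradient methods. Infinite runs of blocked steps have recently been analysed by Langlois et al. (2026) for a different method for convex quadratic programs.

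The proof of Theorem 4.1 in Pınar (1998) dismisses jamming on the ground that the directions are bounded. This does not suffice. The step to a breakpoint is a quotient $|c_i-a_i^{\mathrm T}y|/|a_i^{\mathrm T}h|$, and its numerator may tend to zero. The theorem also fails as stated for another reason: the first breakpoint can lie far beyond the Newton point.

We prove the following results, in exact arithmetic, for arbitrary $A$ and $c$ and any choice among the solutions of a singular Newton system.

1. If each step either does not pass the line minimum, or is at most one and satisfies Armijo's inequality, then the active set changes only finitely often. No lower bound on the steps is needed. If each step also reaches the first breakpoint or the Newton point, the method is finite (Theorems 4.1 and 4.2).
2. If, moreover, the steps are at most one and never violate an inequality that was strictly satisfied, at most $4(n+1)^{m(m+1)}$ iterations are made (Theorem 5.1).
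3. Without this last restriction, one fixed system with $m=3$ and $n=6$ admits arbitrarily long runs (Example 6.2).
4. Pınar's algorithm can cycle on a strictly feasible system. It is finite when its breakpoint step is capped at one (Example 6.1 and Corollary 4.1).

The first two results rest on one idea: among the active sets met in part of a run, examine the one with the largest least squares residual.

Section 2 collects properties of these residuals, and Section 3 defines the step rules. Section 4 proves finiteness and gives an analogue of Theorem 4.1 for strongly convex quadratic splines. Section 5 contains the iteration bound, and Section 6 the examples.

## 2. Basic properties of the residuals

Put $u(y)=A^{\mathrm T}y-c$ and $r(y)=u(y)^+$, so that $F=\frac12\|r\|^2$ and $F'=Ar$. The *active set* at $y$ is

$$I(y)=\{i\mid u_i(y)\ge0\}.$$

For $I\subseteq\{1,\dots,n\}$ let $Q_I(y)=\frac12\sum_{i\in I}u_i(y)^2$. All minimizers $z$ of $Q_I$ give the same values $u_i(z)$, $i\in I$. Let $p_I\in\mathbb R^n$ have these components on $I$ and zeros elsewhere. There are only finitely many vectors $p_I$.

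**Lemma 2.1.**

*(a) $Ap_I=0$, and $p_I^{\mathrm T}u(y)=\|p_I\|^2$ for every $y$.*

*(b) If $I$ contains the support of $p_J$, then $\|p_I\|^2=\|p_J\|^2+\|p_I-p_J\|^2$.*

*(c) If $I=I(y)$, then $p_I^{\mathrm T}r(y)=\|p_I\|^2$.*

**Proof.** Let $z$ minimize $Q_I$. The normal equations read $Ap_I=0$. Hence $p_I^{\mathrm T}u(y)$ does not depend on $y$, and its value at $z$ is $\|p_I\|^2$. In (b) we have $p_J^{\mathrm T}p_I=p_J^{\mathrm T}u(z)=\|p_J\|^2$, which gives the identity. Part (c) holds because $r(y)$ and $u(y)$ agree on $I(y)$. □

Let $I=I(y)$, and let $A_I$ consist of the columns indexed by $I$. A *Newton direction* at $y$ is any solution of

$$A_IA_I^{\mathrm T}h=-F'(y). \tag{3}$$

This system is always consistent, and it says that the *Newton point* $y+h$ minimizes $Q_I$. Therefore

$$u_i(y+\alpha h)=(1-\alpha)r_i(y)+\alpha(p_I)_i\qquad(i\in I). \tag{4}$$

Put $\delta(y)=\|r(y)-p_I\|$. By (4) and Lemma 2.1(c),

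$$\delta(y)^2=\|r(y)\|^2-\|p_I\|^2=-F'(y)^{\mathrm T}h. \tag{5}$$

Since $Ap_I=0$, it follows that $\delta(y)=0$ if and only if $y$ minimizes $F$.

## 3. The Newton algorithm

We consider the following scheme.

```
while F'(y) ≠ 0
    I = I(y)
    find any solution h of (3)
    choose a step length α > 0
    y ← y + αh
endwhile
```

Fix an iteration and write $\varphi(\alpha)=F(y+\alpha h)$ and $\delta=\delta(y)>0$. The *first breakpoint* $\beta$ is the least $\alpha>0$ such that $u_i(y+\alpha h)=0$ for some $i$ with $u_i(y)\ne0$. It exists because $r(y)^{\mathrm T}A^{\mathrm T}h<0$. We call

$$\bar\beta=\min\{1,\beta\}$$

the *breakpoint step*. Three kinds of step $\alpha>0$ will be used.

- A step is *monotone* if $\varphi'(\alpha)\le0$, that is, if $F$ is nonincreasing along it.
- A step is *admissible* if it is monotone, or if $\alpha\le1$ and $\varphi(\alpha)\le\varphi(0)-\sigma\alpha\delta^2$. The constant $\sigma>0$ is fixed for the run.
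- A step is *conservative* if $\alpha\le1$ and $u_i(y+\alpha h)\le0$ for every $i\notin I(y)$.

All three kinds may be arbitrarily short. Every step $\alpha\le\bar\beta$ is conservative.

**Lemma 3.1.**

*(a) Conservative steps are monotone. Every minimizer of $\varphi$ on $[0,\infty)$ is a monotone step of length at least $\bar\beta$.*

*(b) A monotone step satisfies $\varphi(\alpha)\le\varphi(0)-\frac38\min\{\alpha,1\}\,\delta^2$.*

**Proof.** Write $r=r(y)$, $I=I(y)$ and $d=p_I-r$. Then $\|d\|^2=-r^{\mathrm T}d=\delta^2$.

(a) If $r_i+\alpha d_i<0$, then $d_i<0$. Hence a conservative step satisfies

$$\varphi'(\alpha)=\sum_{i\in I}(r_i+\alpha d_i)^+d_i\le(r+\alpha d)^{\mathrm T}d=-(1-\alpha)\delta^2 .$$

Thus it is monotone, and $\varphi'<0$ on $[0,\bar\beta)$. The statement about minimizers follows.

(b) Since $\varphi$ is nonincreasing on $[0,\alpha]$, we may assume $\alpha\le1$. With $r'=r(y+\alpha h)$ we have

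$$0\ge\alpha\varphi'(\alpha)=\|r'\|^2-r'^{\mathrm T}u(y)\ge\|r'\|^2-r'^{\mathrm T}r .$$

For $i\in I$, the product $r_ir_i'=r_i(r_i+\alpha d_i)^+$ is at most $(r_i+\frac12\alpha d_i)^2$. Summing gives

$$\|r'\|^2\le\|r\|^2-\alpha\delta^2+\tfrac14\alpha^2\delta^2\le\|r\|^2-\tfrac34\alpha\delta^2.\qquad\square$$

**Lemma 3.2.** *Let $y,y',y''$ be consecutive iterates, and let the step from $y$ to $y'$ satisfy $\bar\beta\le\alpha\le1$. Then the three points do not all have the same active set.*

**Proof.** Suppose they all have the active set $I$. If $\alpha=1$, then $r(y')=p_I$ and the algorithm stops at $y'$. Hence $\beta\le\alpha<1$.

Let $i$ be an index that determines $\beta$. If $u_i(y)<0$, then $i$ belongs to $I(y')$ but not to $I(y)$, which is excluded. So $u_i(y)>0\ge u_i(y')$, and $i\in I(y')$ forces $u_i(y')=0$. Now (4) at $y$ gives $(p_I)_i<0$, and (4) at $y'$ gives $u_i(y'')<0$. This contradicts $i\in I(y'')$. □

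## 4. Convergence analysis

Denote the iterates by $y^k$ and the step lengths by $\alpha_k$. Write $I_k=I(y^k)$, $r^k=r(y^k)$ and $p^k=p_{I_k}$. In an infinite run no iterate minimizes $F$.

We show first that $p^k$ is eventually constant. The first lemma treats the case in which jamming would occur. It needs no descent condition.

**Lemma 4.1.** *In an infinite run with $\sum\alpha_k<\infty$, the sequence $p^k$ is eventually constant.*

**Proof.** After discarding finitely many iterates, we may assume that every $\alpha_k<1$ and that every active set which occurs does so infinitely often. Define

$$T_0=1,\qquad T_{k+1}=\frac{T_k}{1-\alpha_k},\qquad t_k=T_{k+1}-T_k=\alpha_kT_{k+1}. \tag{6}$$

Then $T_k$ increases to a finite limit $T$. Put $R^k=T_kr^k$. For every index $i$,

$$R_i^{k+1}\ge R_i^k+t_kp_i^k,\qquad\text{with equality if } i\in I_k\cap I_{k+1}. \tag{7}$$

For $i\in I_k$ this follows from (4). For $i\notin I_k$ the right side is zero.

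**Claim.** The sequence $R^k$ has a limit $R$, and

$$|R_i-R_i^k|\le\sum_{j\ge k}t_j|p_i^j|\qquad\text{for all } i \text{ and } k. \tag{8}$$

The series converges because the $p^j$ are bounded. If $i$ is always active, the claim follows from equality in (7). Otherwise $R_i^l=0$ for infinitely many $l$. Summing (7) from $k$ up to such an $l$ gives

$$0\le R_i^k\le\sum_{j\ge k}t_j|p_i^j|.$$

Hence $R_i^k\to0$, and the claim holds with $R_i=0$.

Among the active sets that occur, choose $J$ with $\|p_J\|$ largest, and fix $k$ with $I_k=J$. Whenever $I_l=J$, Lemma 2.1(c) gives $p_J^{\mathrm T}R^l=T_l\|p_J\|^2$. This happens for infinitely many $l$, so $p_J^{\mathrm T}R=T\|p_J\|^2$. Write $|p|$ for the vector of absolute values of $p$. By (8) and the Cauchy–Schwarz inequality,

$$(T-T_k)\|p_J\|^2=p_J^{\mathrm T}(R-R^k)\le\sum_{j\ge k}t_j\,|p_J|^{\mathrm T}|p^j|\le(T-T_k)\|p_J\|^2 .$$

Equality holds throughout, so $|p_J|^{\mathrm T}|p^j|=\|p_J\|^2$ for all $j\ge k$. Together with $\|p^j\|\le\|p_J\|$, this gives $|p^j|=|p_J|$. In particular $I_j$ contains the support of $p_J$, and Lemma 2.1(b) yields $p^j=p_J$. □

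**Lemma 4.2.** *In an infinite run with admissible steps and $\sum\alpha_k=\infty$, the sequence $p^k$ is eventually constant, and eventually $\alpha_k\le1$.*

**Proof.** By Lemma 3.1(b), $F(y^k)$ decreases and $\sum\min\{\alpha_k,1\}\,\delta(y^k)^2<\infty$. Hence $\delta(y^k)\to0$ along a subsequence, on which we may take $I_k=J$ to be constant. Along this subsequence $r^k\to p:=p_J$. Therefore $p\ge0$, and $\|r^k\|$ decreases to $\|p\|$ along the whole sequence.

Since $p^{\mathrm T}r^k\ge p^{\mathrm T}u(y^k)=\|p\|^2$, we obtain

$$\|r^k-p\|^2\le\|r^k\|^2-\|p\|^2\to0 .$$

Thus $I_k$ contains the support of $p$ for large $k$. By Lemma 2.1(b) and (5),

$$\|p^k-p\|^2=\|p^k\|^2-\|p\|^2\le\|r^k\|^2-\|p\|^2\to0 .$$

As $p^k$ takes finitely many values, $p^k=p$ for large $k$.

Fix such a $k$, and let $z$ be the Newton point. Since $p\ge0$, the vectors $r(z)$ and $p$ agree on $I_k$. Hence

$$\varphi'(1)=p^{\mathrm T}(p-r^k)+\sum_{i\notin I_k}r_i(z)\bigl(u_i(z)-u_i(y^k)\bigr).$$

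The first term vanishes. Each term of the sum is positive unless $r_i(z)=0$. If $\alpha_k>1$, the step is monotone, so $\varphi'(1)\le0$ and $r(z)=p$. Then $z$ minimizes $F$, and so does $y^{k+1}$. This is impossible in an infinite run. □

**Theorem 4.1.** *In an infinite run with admissible steps, the active set is eventually constant, and eventually $\alpha_k\le1$.*

**Proof.** By Lemmas 4.1 and 4.2, there is a vector $p$ such that $p^k=p$ and $\alpha_k\le1$ for large $k$. Take such a $k$ and let $i\in I_k$. If $p_i\ne0$, then $p_i^{k+1}\ne0$, so $i\in I_{k+1}$. If $p_i=0$, then $u_i(y^{k+1})\ge0$ by (4), and again $i\in I_{k+1}$. The active sets are thus eventually increasing, hence eventually constant. □

**Theorem 4.2.** *If every step is admissible and at least as long as the breakpoint step, the algorithm stops at a minimizer of $F$ after finitely many iterations.*

**Proof.** An infinite run would contradict Theorem 4.1 and Lemma 3.2. □

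In particular, any step between $\bar\beta$ and an exact line minimizer may be taken, and the choice may change from one iteration to the next.

Pınar's algorithm stops if the Newton point lies in the closure of $\{z\mid I(z)=I(y)\}$, in which case that point minimizes $F$. Otherwise it performs an exact line search if $A_IA_I^{\mathrm T}$ is nonsingular. In the singular case it takes the step $\beta$ along the least norm solution of (3). Lemma 3.1(a) and Theorem 4.2 give the following repair.

**Corollary 4.1.** *Pınar's algorithm is finite if the step $\beta$ is replaced by $\min\{1,\beta\}$.*

We close this section with an analogue of Theorem 4.1 for general splines. Here the piece to examine is the one with the smallest Newton decrement at the limit point.

**Theorem 4.3.** *Let $f$ be differentiable and strongly convex on $\mathbb R^m$. Suppose that $\mathbb R^m$ is covered by finitely many closed, full-dimensional convex polyhedra, on each of which $f$ is quadratic. Let*

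$$y^{k+1}=y^k+\alpha_k(z^k-y^k),\qquad 0<\alpha_k\le1,$$

*where $z^k$ minimizes the quadratic of any piece containing $y^k$. If*

$$f(y^{k+1})\le f(y^k)+\sigma\alpha_kf'(y^k)^{\mathrm T}(z^k-y^k)$$

*for a fixed $\sigma>0$ and all $k$, then $z^k$ is eventually constant.*

**Proof.** If $\sum\alpha_k=\infty$, the descent condition gives $\liminf\|f'(y^k)\|=0$, so $y^k$ converges to the minimizer of $f$. If $\sum\alpha_k<\infty$, then $y^k$ converges because the directions are bounded. Let $\bar y$ be the limit and put $g=f'(\bar y)$.

Discarding finitely many iterates, we may assume that all the chosen pieces contain $\bar y$. If $H_k$ is the Hessian of the $k$th chosen piece, then

$$v^k:=z^k-\bar y=-H_k^{-1}g .$$

If $g=0$ we are done. Otherwise $\sum\alpha_k<\infty$, and we may assume that every $\alpha_k<1$ and use (6). The vectors $x^k=T_k(y^k-\bar y)$ tend to zero and satisfy $x^{k+1}=x^k+t_kv^k$.

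Near zero, $f(\bar y+x)-f(\bar y)-g^{\mathrm T}x$ is convex and positively homogeneous of degree two. Write its homogeneous extension as $\frac12\gamma(x)^2$ with $\gamma\ge0$. Then $\gamma$ is the gauge of a convex set, and hence convex. We have $\gamma(x^k)^2=(x^k)^{\mathrm T}H_kx^k$, and $\gamma'(x^k)=H_kx^k/\gamma(x^k)$ if $x^k\ne0$.

Put $\eta_k=(g^{\mathrm T}H_k^{-1}g)^{1/2}>0$. The Cauchy–Schwarz inequality in the metric $H_k$ gives

$$g^{\mathrm T}x^k=-(v^k)^{\mathrm T}H_kx^k\le\eta_k\gamma(x^k). \tag{9}$$

By convexity, $\gamma(x^{k+1})\ge\gamma(x^k)-t_k\eta_k$; this is trivial when $x^k=0$. Hence $\gamma(x^k)\le\sum_{j\ge k}t_j\eta_j$.

The sequence $\eta_k$ takes finitely many values, so some $k$ satisfies $\eta_k\le\eta_j$ for all $j\ge k$. For this $k$,

$$g^{\mathrm T}x^k=\sum_{j\ge k}t_j\eta_j^2\ge\eta_k\sum_{j\ge k}t_j\eta_j\ge\eta_k\gamma(x^k)\ge g^{\mathrm T}x^k .$$

Thus $\eta_j=\eta_k$ for all $j\ge k$, and the same chain applies at every such $j$. Equality in (9) makes $x^j$ a nonzero multiple of $v^j$. So $x^{j+1}$ is a nonzero multiple of both $v^j$ and $v^{j+1}$. Since $g^{\mathrm T}v^j=g^{\mathrm T}v^{j+1}=-\eta_k^2\ne0$, we conclude that $v^{j+1}=v^j$. □

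## 5. A bound on the number of iterations

We return to $F$ and now take conservative steps. For each index set $J$ define

$$\psi_J(y)=p_J^{\mathrm T}r(y)-\|p_J\|^2 .$$

By Lemma 2.1(c), $\psi_J(y)=0$ whenever $I(y)=J$. The next lemma shows that the sign of $\psi_J$ cannot increase while the residuals of the active sets are no larger in norm than $p_J$.

**Lemma 5.1.** *Let $y'=y+\alpha h$ result from a conservative step, and suppose that $y'$ does not minimize $F$. Let $I=I(y)$ and $\|p_I\|\le\|p_J\|$.*

*(a) If $\psi_J(y)<0$, then $\psi_J(y')<0$.*

*(b) If $\psi_J(y)=0$, then either $\psi_J(y')<0$, or $\psi_J(y')=0$ and $I(y')\supseteq I$.*

**Proof.** Since the step is conservative, (4) gives

$$r(y')=\bigl((1-\alpha)r(y)+\alpha p_I\bigr)^+=(1-\alpha)r(y)+\alpha q ,$$

where each $q_i$ lies between $0$ and $(p_I)_i$. Hence $\|q\|\le\|p_I\|\le\|p_J\|$, and

$$\psi_J(y')-(1-\alpha)\psi_J(y)=-\frac\alpha2\Bigl(\|p_J-q\|^2+\|p_J\|^2-\|q\|^2\Bigr)\le0. \tag{10}$$

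If the inequality is strict, both statements follow.

If equality holds, then $\|q\|=\|p_I\|$, so $q=p_I$. By (4), $u_i(y')=r_i(y')\ge0$ for $i\in I$, that is, $I(y')\supseteq I$. Moreover $\alpha<1$, since otherwise $r(y')=p_I$ and $y'$ would minimize $F$. Both statements now follow from $\psi_J(y')=(1-\alpha)\psi_J(y)$. □

We also need a standard count. An arrangement of $M$ hyperplanes in $\mathbb R^m$ has at most $\sum_{i=0}^m\binom Mi\le M^m+1$ open cells (Buck, 1943). Consequently, $M$ affine functions $\ell_j$ produce at most $M^m+1$ different sets $\{j\mid\ell_j(y)\ge0\}$. To see this, choose one point for each set and add a small positive constant to every $\ell_j$. The chosen points then lie in different open cells.

Let $\mathcal I=\{I(y)\mid y\in\mathbb R^m\}$ and $N=|\mathcal I|$. The count gives $N\le n^m+1\le(n+1)^m$.

**Theorem 5.1.** *Suppose that all steps are conservative. Then the nonoptimal iterates form at most $N(N^m+1)$ blocks of consecutive iterates with a constant active set. If every step is also at least as long as the breakpoint step, the algorithm stops at a minimizer of $F$ after at most*

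$$2N(N^m+1)\le4(n+1)^{m(m+1)}$$

*iterations.*

**Proof.** Give each point the label

$$L(y)=\bigl(I(y),\ \{J\in\mathcal I\mid\psi_J(y)\ge0\}\bigr).$$

On a set where $I(y)$ is constant, the $N$ functions $\psi_J$ are affine. Hence there are at most $N(N^m+1)$ labels.

**Claim.** If $y^k$ and $y^l$ are nonoptimal iterates with $k<l$ and $L(y^k)=L(y^l)$, then $I_k=I_{k+1}=\dots=I_l$.

Choose $t\in\{k,\dots,l\}$ with $\|p^t\|$ largest, and put $J=I_t$. Lemma 5.1 applies to every step from $y^k$ to $y^l$.

Since $\psi_J(y^t)=0$, part (a) shows that $\psi_J(y^k)\ge0$. The labels agree, so $\psi_J(y^l)\ge0$. By (a), $\psi_J$ is then nonnegative at each of $y^t,\dots,y^l$. By (b), it vanishes at all these points, and

$$I_t\subseteq I_{t+1}\subseteq\dots\subseteq I_l=I_k .$$

Lemma 2.1(b) now gives $\|p^k\|\ge\|p^t\|$, so we could have chosen $t=k$. For that choice, the inclusions prove the claim.

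By the claim, iterates in different maximal blocks have different labels. This proves the first statement. Under the additional hypothesis, Lemma 3.2 limits each block to two iterates, which proves the second. □

The theorem covers the breakpoint step $\bar\beta$. It also covers the longest conservative step, found by a ratio test over the inactive inequalities. Neither method evaluates $F$ or needs a rule for degenerate points.

In the algorithm of Corollary 4.1, the theorem bounds every stretch of consecutive singular iterations. It does not bound the whole run, since exact steps need not be conservative. We make no claim that the exponent is optimal.

## 6. Examples

The first example shows that the cap in Corollary 4.1 cannot be omitted.

**Example 6.1.** Consider the system

$$y_1-6y_2\le1,\qquad -y_1-6y_2\le1,\qquad y_1-y_2\le-2,\qquad -y_1-y_2\le-2,\qquad y_3\le1 .$$

The matrix $A$ has full rank, and $(0,3,0)$ is strictly feasible. At $y=(1,0,0)$ we have $u(y)=(0,-2,3,1,-1)$ and $I=\{1,3,4\}$. The Newton system is

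$$\begin{pmatrix}3&-6&0\\-6&38&0\\0&0&0\end{pmatrix}h=\begin{pmatrix}-2\\4\\0\end{pmatrix}.$$

Its least norm solution is $h=(-\frac23,0,0)$, and

$$u(y+\alpha h)=\bigl(-\tfrac23\alpha,\ -2+\tfrac23\alpha,\ 3-\tfrac23\alpha,\ 1+\tfrac23\alpha,\ -1\bigr).$$

Since $u_1(y+h)<0$, Pınar's stopping test fails. The first breakpoint is $\beta=3$, so his next iterate is $(-1,0,0)$. The system is symmetric under $y_1\mapsto-y_1$, so the following iterate is $(1,0,0)$ again. The algorithm alternates forever between two infeasible points with $F=5$.

The same cycle is entered in one step from $(\frac32,0,0)$, where no inequality is binding.

The second example shows that "conservative" cannot be replaced by "monotone" in Theorem 5.1. It turns a three-cycle of the undamped method into an expanding spiral. The sign pattern is borrowed from the cycle of Curtis et al. (2015); see also Armijo et al. (2022).

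**Example 6.2.** Consider the system $u(y)\le0$ with

$$\begin{aligned}
u_1&=20y_1+y_2-y_3, & u_4&=3-3y_1+y_2-y_3,\\
u_2&=y_1-y_2-12y_3, & u_5&=7-7y_1-6y_2-7y_3,\\
u_3&=-26y_1+y_2-y_3, & u_6&=1-y_1-y_2-y_3 .
\end{aligned}$$

The point $(0,0,4)$ is strictly feasible. The values at the origin and at the unit vectors are as follows.

| | $u_1$ | $u_2$ | $u_3$ | $u_4$ | $u_5$ | $u_6$ |
|---|---|---|---|---|---|---|
| $0$ | 0 | 0 | 0 | 3 | 7 | 1 |
| $e_1$ | 20 | 1 | −26 | 0 | 0 | 0 |
| $e_2$ | 1 | −1 | 1 | 4 | 1 | 0 |
| $e_3$ | −1 | −12 | −1 | 2 | 0 | 0 |

Put $J_1=\{4,5,6\}$, $J_2=\{1,2,4,5,6\}$ and $J_3=\{1,3,4,5,6\}$. Subscripts of $e$ and $J$ are read modulo 3. The columns $a_4,a_5,a_6$ are independent, and

$$a_1-a_2+4a_4+a_5=0,\qquad -a_1-a_3+2a_4=0 .$$

By the table and the normal equations, $e_j$ is the unique minimizer of $Q_{J_j}$. The table also shows that

$$I(y)=J_{j+1}\quad\text{if}\quad y=\lambda(e_j+w),\ \ \lambda>0,\ \ w\ge0,\ \ \|w\|_1\le\tfrac1{29},\ \ \|y\|_1<1. \tag{11}$$

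Indeed, for $i\le3$ we have $|u_i(e_j)|\ge1$ and $|u_i(w)|\le\frac{26}{29}$. For $i\ge4$, $u_i(y)$ is a convex combination of the entries in its column, with positive weight on $u_i(0)$.

Since $F'(0)=-(59,40,53)$, there is an $\varepsilon\in(0,1)$ such that

$$F'(y')^{\mathrm T}(e_j-y)<0\qquad\text{for all } j,\text{ whenever }\|y\|_1,\|y'\|_1\le\varepsilon. \tag{12}$$

Given $K\ge1$, put $\alpha_k=30^{k-K}\varepsilon$ for $-1\le k<K$, and start at $y^0=\alpha_{-1}e_3$. We show by induction that, for $0\le k\le K$,

$$y^k=\alpha_{k-1}(e_k+w^k),\qquad w^k\ge0,\qquad\|w^k\|_1\le\tfrac1{29}.$$

This form implies $\|y^k\|_1\le\varepsilon/29$. By (11), the Newton point at $y^k$ is therefore $e_{k+1}$. The step $\alpha_k$ gives the same form for $y^{k+1}$, with $w^{k+1}=(1-\alpha_k)y^k/\alpha_k$, and

$$\|w^{k+1}\|_1\le\tfrac1{30}\bigl(1+\tfrac1{29}\bigr)=\tfrac1{29}.$$

This completes the induction.

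By (12), all $K$ steps are monotone. Each changes the sign of a nonzero residual, so each passes the first breakpoint. Thus the hypotheses of Theorem 4.2 hold, all Hessians are nonsingular, and the active set changes $K$ times. Since $K$ is arbitrary, no bound depending only on $A$ and $c$ holds for steps between the breakpoint step and the exact step.
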